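# Tuning the Initial Guess in Newton's Recursive Estimate: Spectral Reflection and Root-$n$ Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's recursive estimate of a mixing distribution starts from an initial guess. Martin and Tokdar suggested choosing part of this guess by maximizing the recursion's pseudo-likelihood. We ask what happens when all of it is chosen this way. We take weights $c/(i+1)$ with $0<c\le1$, a compact parameter space, and moment and stability conditions that hold for nonparametric normal location mixtures and for a class of finite mixtures. The tuned estimate then has excess Kullback–Leibler error $O(n^{-1+\varepsilon})$ almost surely, for every $\varepsilon>0$. It is also asymptotically normal at rate root-$n$ along each eigenfunction of the information operator whose eigenvalue $\lambda>0$ satisfies $c\lambda\ne1/2$. When the model is correct, the efficiency in that direction is $1-\kappa^2/(1-\kappa)^2$, where $\kappa=\min(c\lambda,1-c\lambda)$. Thus tuning reflects each slow rate $c\lambda<1/2$ to $1-c\lambda$, and the estimate is nearly efficient in the directions where the ordinary recursion is slowest.

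## 1 Introduction

Mixture models describe data whose distribution depends on a latent variable. Let $X_1,X_2,\ldots$ be independent with density $m$ with respect to a measure $\nu$, and model $m$ by
$$m_f(x)=\int_\Theta p(x|\theta)\,f(d\theta),\qquad f\in\mathbb F.$$
Here $\Theta$ is a compact metric space, $\mathbb F$ is the set of all probability measures on $\Theta$, and the known kernel $p(x|\theta)$ is positive and continuous in $\theta$. Newton [12] estimates $f$ in one pass through the data.

**Recursive Algorithm.** Given $f_0\in\mathbb F$ and weights $w_i\in(0,1)$, write $m_i=m_{f_i}$ and compute
$$f_i(d\theta)=\Big\{1-w_i+w_i\frac{p(X_i|\theta)}{m_{i-1}(X_i)}\Big\}f_{i-1}(d\theta),\qquad i=1,\ldots,n.\tag{1.1}$$

Consistency was proved by Tokdar, *et al.* [14], and convergence to the Kullback–Leibler (KL) projection under misspecification by Martin and Tokdar [8]. The same report introduced the pseudo-likelihood
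$$\widetilde L_n=\sum_{i=1}^n\log m_{i-1}(X_i)$$
for estimating non-mixing parameters; see also [10]. In its multiple testing application, the initial null proportion was observed to have a lasting effect when one group is scarce. That proportion was therefore added to the parameters over which $\widetilde L_n$ is maximized, a device retained in [11].

This is an unusual parameter to fit, since it belongs to the algorithm and has no true value. What does fitting it accomplish? We study the full version of the device. Let $\hat f_{0,n}$ maximize $\widetilde L_n(f_0)$ over $\mathbb F$, and let $\hat f_n$ be the output of (1.1) started there. We call $\hat f_n$ the *tuned estimate*. A maximizer exists by weak continuity and compactness, and any measurable choice will do.

The published rates concern a fixed initial guess. For weights $(i+1)^{-a}$ with $2/3<a<1$, Martin and Tokdar [9] bound the excess KL error by $o(n^{-(1-a)})$. For $a=1$ their bound is only logarithmic. Bounds of this form remain in use in the recent work of Favaro and Fortini [2]. For finite $\Theta$ and an interior limit, Martin [7] obtains nearly root-$n$ rates. He points out that the root-$n$ rate with weights $1/(i+1)$ would require certain eigenvalues to exceed $1/2$, which is the classical threshold of stochastic approximation [1, 5]. The limit theorems of Fortini and Petrone [3] concern data generated by the recursion's own predictive rule, rather than iid data.

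We show that tuning removes the eigenvalue obstruction, even when there are infinitely many small eigenvalues. Take $w_i=c/(i+1)$ and assume conditions A1–A4 below. Let $f^*$ be the KL projection, let $(\lambda_k,\varphi_k)$ be the eigenpairs of the information operator at $f^*$, and let $\xi_k(x)$ be the posterior mean of $\varphi_k(\theta)$ given $x$. First, the excess KL error of $\hat f_n$ is $O(n^{-1+\varepsilon})$. Up to the $\varepsilon$, this is the order known for maximum likelihood in normal mixtures [4]. Second, if $c\lambda_k\neq1/2$, then almost surely
$$\int\varphi_k\,d(\hat f_n-f^*)=\frac{1-\kappa_k}{n\lambda_k}\sum_{j=1}^n\Big(\frac nj\Big)^{\kappa_k}\xi_k(X_j)+o(n^{-1/2}),\qquad \kappa_k=\min(c\lambda_k,1-c\lambda_k).\tag{1.2}$$
The ordinary linearized recursion gives observation $j$ a weight proportional to $j^{-(1-c\lambda_k)}$. When $c\lambda_k<1/2$, the first few observations then dominate the error. Tuning replaces the exponent $1-c\lambda_k$ by $c\lambda_k$ in exactly these directions.

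Related ideas occur elsewhere. Initial states are fitted by likelihood in exponential smoothing [13], and the reflection is a relative of the mirror-image poles of linear-quadratic control [6]. We know of no earlier limit theory for the tuned recursion.

Section 2 gives the conditions and defines the information operator. Section 3 proves the rate of convergence, and Section 4 proves (1.2). Section 5 treats normal location mixtures, including their moments, and finite mixtures. Section 6 discusses what remains open.

## 2 The information operator

We write $f(h)=\int h\,df$, and $\mathsf E$ denotes expectation with $X\sim m$. Fix $f^*\in\mathbb F$, put $m^*=m_{f^*}$, and define
$$r_x(\theta)=\frac{p(x|\theta)}{m^*(x)},\qquad R(x)=\max_{\theta,\theta'}\frac{p(x|\theta)}{p(x|\theta')},\qquad \delta(f)^2=\mathsf E\Big\{\frac{m_f(X)}{m^*(X)}-1\Big\}^2.$$
Note that $\delta(f)^2=\mathsf E\{(f-f^*)(r_X)\}^2$. The following conditions are assumed throughout Sections 2–4.

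**A1.** $w_i=c/(i+1)$ for some $c\in(0,1]$.

**A2.** $\mathsf E\,r_X(\theta)=1$ for every $\theta\in\Theta$.

**A3.** $R(X)$ has moments of all orders.

**A4.** There is a separable Hilbert space $\mathcal H$ of continuous functions on $\Theta$, containing the constants and every $r_x$, whose norm satisfies $\|h\|_\infty\le C\|h\|$. The variable $\|r_X\|$ has moments of all orders. For each $\varepsilon\in(0,1)$ there is a $C_\varepsilon$ such that
$$|(f-f^*)(h_1h_2h_3)|\le C_\varepsilon\,\delta(f)^{1-\varepsilon}\,\|h_1\|\|h_2\|\|h_3\|,\qquad f\in\mathbb F,\ h_l\in\mathcal H.$$

Condition A2 holds whenever $m=m^*$, with no restriction on the support of $f^*$. It also holds under misspecification when $\Theta$ is finite and the KL projection charges every point. By Jensen's inequality, A2 makes the excess KL error
$$K^*(f)=\mathsf E\log\{m^*(X)/m_f(X)\}$$
nonnegative. Condition A4 says that the mixture density determines sufficiently smooth integrals of $f$ with almost Lipschitz stability. It is verified in Section 5.

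Define the score and the information operator by
$$S_x^*(h)=f^*\{(r_x-1)h\},\qquad Ah=\mathsf E\{S^*_X(h)\,r_X\}.$$
By A2, $\mathsf E S_X^*(h)=0$. Hence $A$ is the covariance operator of $r_X$ in $L_2(f^*)$. In particular it is self-adjoint, nonnegative and of trace class.

**Lemma 2.1.** *The nonzero eigenvalues of $A$ satisfy $1>\lambda_1\ge\lambda_2\ge\cdots$. The operator is also compact on $\mathcal H$ and on $C(\Theta)$, with the same nonzero eigenvalues. The orthonormal eigenfunctions in $L_2(f^*)$ have versions $\varphi_k\in\mathcal H$ such that, with $\xi_k(x)=S_x^*(\varphi_k)$,*
$$A\varphi_k=\lambda_k\varphi_k\text{ on }\Theta,\quad f^*(\varphi_k)=0,\quad \mathsf E\,\xi_k\xi_l=\lambda_k1_{\{k=l\}},\quad\|\varphi_k\|\le C\lambda_k^{-1/2}.$$

*Proof.* We have $A1=0$ and $f^*(Ah)=0$. If $f^*(h)=0$ and $h\neq0$ in $L_2(f^*)$, then
$$f^*(hAh)=\mathsf E\{f^*(r_Xh)\}^2<\mathsf E f^*(r_Xh^2)=f^*(h^2).$$
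The inequality is strict because the probability measure $r_xf^*$ is equivalent to $f^*$. This gives $\lambda_1<1$.

As a Bochner integral of rank-one operators, $A$ maps $L_2(f^*)$ compactly into $\mathcal H$. So the nonzero eigenvalues agree on all three spaces. Take the version $\varphi_k=\lambda_k^{-1}\mathsf E\{\xi_k(X)r_X\}$. The remaining claims follow from $\mathsf E\,\xi_k\xi_l=f^*(\varphi_kA\varphi_l)$ and the Cauchy–Schwarz inequality. □

Suppose $m=m^*$. Then $\xi_k(X)/\lambda_k$ is unbiased for $f(\varphi_k)$ under every $m_f$, and $\xi_k$ is the score of the path $(1+t\varphi_k)f^*$. Hence the information bound for $f(\varphi_k)$ is $1/\lambda_k$. By *efficiency* we mean the ratio of this bound to the asymptotic variance.

## 3 Convergence of the tuned estimate

Since $\hat f_{0,n}$ depends on all the data, its trajectory is not adapted, and the usual supermartingale argument does not apply. We instead use a few sums that do not involve $f_0$, and argue pathwise from there.

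Write $r_i=r_{X_i}$, $R_i=R(X_i)$, $S_i^*=S^*_{X_i}$ and $\rho_i=r_i/f_{i-1}(r_i)$. The quantities $r_i$, $\rho_i$ and $f_{i-1}(r_i)$ all lie in $[1/R_i,R_i]$. The recursion reads
$$f_i=f_{i-1}+w_iS_i,\qquad S_i(h)=f_{i-1}\{(\rho_i-1)h\}.$$
Both $S_i$ and $S_i^*$ annihilate constants and have total variation norm at most 2. Define the operators
$$B_ih=S_i^*(h)r_i,\qquad L_ih=(r_i-1)h-B_ih,$$
and the centered sums
$$W_i=\sum_{j\le i}(r_j-1),\qquad U_i=\sum_{j\le i}(B_j-A),\qquad V_i=\sum_{j\le i}(r_j\otimes r_j-\mathsf E\,r_X\otimes r_X).$$
These lie in $\mathcal H$, in the Hilbert–Schmidt operators from $L_2(f^*)$ to $\mathcal H$, and in $\mathcal H\otimes\mathcal H$, respectively. Also put
$$G_ih=\sum_{j\le i}(L_j+A)h=W_ih-U_ih.$$
The norm of the dual space $\mathcal H^*$ is written $\|\cdot\|_*$.

**Lemma 3.1.** *There is a constant $K$ such that almost surely, for every $\varepsilon>0$:*

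1. $R_i+\|r_i\|=O(i^\varepsilon)$, $\ \sum_{j\le i}R_j=O(i)$, *and* $\sum_{j\le i}w_jR_j^2\le K\log i+O(1)$;
2. $\|W_i\|+\|U_i\|+\|V_i\|=O(i^{1/2+\varepsilon})$;
3. *the functionals $h\mapsto\sum_{j\le i}w_jS_j^*(W_jh)$ and $\sum_{j\le i}w_jS_j^*\circ U_j$ have $\|\cdot\|_*$-norm $O(i^\varepsilon)$.*

*Proof.* Part 1 follows from the Borel–Cantelli lemma, the strong law and summation by parts. Part 2 follows from Kronecker's lemma and the convergence of $L_2$-bounded martingales in Hilbert space.

For part 3, first replace $W_j,U_j$ by $W_{j-1},U_{j-1}$. By part 1 this changes the sums by $O(i^\varepsilon)$. The new summands are martingale differences with mean squared norm $O(1/j)$, so the argument for part 2 applies. □

From now on we work on this event of probability one. We write $a\prec b$, or $a=O_\prec(b)$, if for every $\varepsilon>0$ we have $|a|\le C_\varepsilon n^\varepsilon b$. The constant may depend on the data sequence. It may not depend on $n$, on time indices up to $n$, on the initial guess, or on the test function. For a functional, $|a|$ means $\|a\|_*$.

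Put $\Delta_i=f_i-f^*$ and $\delta_i=\delta(f_i)$. Let $e_i$ be the supremum of $|\Delta_i(h_1h_2h_3)|$ over $h_1,h_2,h_3$ in the unit ball of $\mathcal H$. The $e_i$ are uniformly bounded, and A4 gives
$$\delta_i\le C\|\Delta_i\|_*\le C'e_i,\qquad e_i\prec\delta_i+1/n.\tag{3.1}$$
With $t_i=\Delta_{i-1}(r_i)$, we have the identity
$$(S_i-S_i^*)(h)=\frac{\Delta_{i-1}(r_ih)-t_if^*(r_ih)}{1+t_i}-\Delta_{i-1}(h).$$
Since $1/(1+t_i)\le R_i$, it follows that for $h_1,h_2,h\in\mathcal H$,
$$(S_i-S_i^*)(h_1h_2)\prec e_{i-1}\|h_1\|\|h_2\|,\tag{3.2}$$
$$(S_i-S_i^*)(h)=\Delta_{i-1}(L_ih)+O_\prec(e_{i-1}^2\|h\|)\quad\text{if }f^*(h)=0.\tag{3.3}$$
We also use summation by parts in the form
$$\sum_{j\le i}\Delta_{j-1}(Z_j-Z_{j-1})=\Delta_i(Z_i)-\sum_{j\le i}w_jS_j(Z_j),\qquad Z_0=0.\tag{3.4}$$

The next lemma shows that the pseudo-likelihood controls the whole trajectory. Let
$$\ell_n(f_0)=\sum_{i\le n}\log m^*(X_i)-\widetilde L_n(f_0),\qquad D^2=1+\sum_{i<n}\delta_i^2.$$

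**Lemma 3.2.** *Uniformly over $f_0\in\mathbb F$ and $0\le j\le n$,*
$$e_j\prec D(j+1)^{-1/2},\qquad\ell_n\prec D^2,\qquad D^2\prec1+\max(\ell_n,0).$$

*Proof.* By (3.1), $\sum_{i<n}e_i^2\prec D^2$. For $j\ge1$, choose $i$ with $\lfloor j/2\rfloor\le i<j$ and $\delta_i\le D(2/j)^{1/2}$. Write
$$\Delta_j=\Delta_i+\sum_{i<l\le j}w_lS_l^*+\sum_{i<l\le j}w_l(S_l-S_l^*).$$
Since $\sum_{l\le j}S_l^*(h)=f^*(W_jh)$, summation by parts shows that the first sum is $O_\prec(j^{-1/2})$. By (3.2) and Cauchy–Schwarz, the second is $O_\prec(Dj^{-1/2})$. The first claim now follows from (3.1).

Next, $\ell_n=-\sum_{i\le n}\log(1+t_i)$ with $1+t_i\in[1/R_i,R_i]$. Taylor's theorem gives
$$\sum_{i\le n}\frac{t_i^2}{2R_i^2}\ \le\ \ell_n+\sum_{i\le n}t_i\ \le\ \sum_{i\le n}\frac{R_i^2t_i^2}{2}.\tag{3.5}$$
By (3.4), (3.2) and Lemma 3.1,
$$\sum_{i\le n}t_i=\Delta_n(W_n)-\sum_{j\le n}w_jS_j^*(W_j)-\sum_{j\le n}w_j(S_j-S_j^*)(W_j)\prec D.$$
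Similarly,
$$\sum_{i\le n}(t_i^2-\delta_{i-1}^2)=\Delta_n^{\otimes2}(V_n)-\sum_{j\le n}(\Delta_j^{\otimes2}-\Delta_{j-1}^{\otimes2})(V_j)\prec D,$$
because $\|\Delta_n^{\otimes2}\|\le Ce_n$ and $\|\Delta_j^{\otimes2}-\Delta_{j-1}^{\otimes2}\|\le Cw_j(e_j+e_{j-1})$.

Substituting in (3.5) gives $\ell_n\prec D^2$ and $D^2\prec D+\max(\ell_n,0)$. The latter implies the last claim. □

We next need one initial guess with small $\ell_n$. The following fact lets us construct its trajectory from a late time onward.

**Lemma 3.3.** *Each step of (1.1) is a bijection of $\mathbb F$.*

*Proof.* Given $f_i$, a preimage must have the form
$$f_{i-1}(d\theta)=\frac{f_i(d\theta)}{1-w_i+w_ip(X_i|\theta)/t},\qquad t>0.$$
The mass of this measure increases continuously and strictly in $t$, from $0$ to $1/(1-w_i)$. So exactly one $t$ gives mass one. For that $t$, integrating the denominator against $f_{i-1}$ shows that $t=m_{f_{i-1}}(X_i)$, as required. □

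**Proposition 3.4.** *Almost surely, for every $\beta<1/2$ there is an $f_0\in\mathbb F$, depending on the entire data sequence, for which $f_i=(1+v_i)f^*$ for all large $i$, with $\|v_i\|_\infty=O(i^{-\beta})$.*

*Proof.* We may assume that $\beta>0$ and that $\beta/c$ is not an eigenvalue. Work in $E=\{v\in C(\Theta):f^*(v)=0\}$ with the supremum norm. For $\|v\|_\infty\le1/2$, the recursion becomes $v_i=v_{i-1}+w_iF_i(v_{i-1})$, where
$$F_i(v)=(1+v)\Big\{\frac{r_i}{1+f^*(r_iv)}-1\Big\}=r_i-1+L_iv+N_i(v).$$
All terms belong to $E$. The remainder satisfies $N_i(0)=0$ and has Lipschitz constant at most $CR_it$ on the ball of radius $t\le1/2$.

We remove the noise by the usual averaging substitution [5],
$$z_i=v_i-w_{i+1}(W_i+G_iv_i).$$
By Lemma 3.1 this is an affine bijection of $E$ for large $i$. Direct substitution turns the recursion into
$$z_i=(I-w_iA)z_{i-1}+w_iH_i(z_{i-1}),\tag{3.6}$$
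where, with $v=(I-w_iG_{i-1})^{-1}(z+w_iW_{i-1})$,
$$H_i(z)=A(z-v)+N_i(v)+(1-w_{i+1}/w_i)(W_i+G_iv)-w_{i+1}G_iF_i(v).$$
Lemma 3.1 shows that $\|H_i(0)\|_\infty=O(i^{-1/2+\varepsilon})=o(i^{-\beta})$. It also shows that $H_i$ has Lipschitz constant $o(1)$ on the ball of radius $(i-1)^{-\beta}$.

We solve (3.6) by the Lyapunov–Perron method. Let $P$ be the spectral projection of $A$ for the eigenvalues above $\beta/c$, let $Q=I-P$, and put $\Pi_{i,j}=\prod_{i<l\le j}(I-w_lA)$. On the finite-dimensional range of $P$, the operator $A$ is diagonalizable. On the range of $Q$, it has norm below $\beta/c$ in some equivalent norm. Hence, for some $b>0$ and all $1\le i\le j$,
$$\|\Pi_{i,j}P\|\le C(i/j)^{\beta+b},\qquad\|\Pi_{i,j}^{-1}Q\|\le C(j/i)^{\beta-b}.$$
On sequences $(z_i)_{i\ge N}$, with the norm $\sup_i i^\beta\|z_i\|_\infty$, define
$$(Tz)_i=\sum_{N<j\le i}w_j\Pi_{j,i}PH_j(z_{j-1})-\sum_{j>i}w_j\Pi_{i,j}^{-1}QH_j(z_{j-1}).$$
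The sums $\sum_{j\le i}(j/i)^{\beta+b}j^{-1-\beta}$ and $\sum_{j>i}(j/i)^{\beta-b}j^{-1-\beta}$ are both $O(i^{-\beta})$. So for large $N$, $T$ is a contraction of the unit ball into itself. Its fixed point solves (3.6).

The corresponding $v_i$ are $O(i^{-\beta})$, and $(1+v_i)f^*$, $i\ge N$, is a trajectory of (1.1). Lemma 3.3 extends it back to time zero. □

**Theorem 3.5.** *Under A1–A4, almost surely, the trajectory started at $\hat f_{0,n}$ satisfies*
$$e_i\prec(i+1)^{-1/2},\qquad0\le i\le n.\tag{3.7}$$
*In particular, $\delta(\hat f_n)^2$ and $K^*(\hat f_n)$ are $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* The guess in Proposition 3.4 has $\delta_i\le\|v_i\|_\infty$ for large $i$. Its $\ell_n$ is therefore $O_\prec(n^{1-2\beta})$, by Lemma 3.2. The guess $\hat f_{0,n}$ minimizes $\ell_n$, and $\beta<1/2$ is arbitrary. Hence $\max\{\ell_n(\hat f_{0,n}),0\}\prec1$, and Lemma 3.2 gives (3.7).

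Finally, put $t=(f-f^*)(r_X)$. By A2, $K^*(f)=\mathsf E\{t-\log(1+t)\}$, which is at most $\frac12\mathsf E\{R(X)^2\|r_X\|^2\}\,\|f-f^*\|_*^2$. □

## 4 Spectral reflection

We derive two approximate linear equations, one for the error and one for the gradient of $\widetilde L_n$. Fix an eigenpair $(\lambda,\varphi)=(\lambda_k,\varphi_k)$ and put
$$s=c\lambda,\qquad\Xi_i=\sum_{j\le i}\xi_k(X_j),\qquad u_i=\Delta_i(\varphi)/w_i,$$
where $w_0=c$. All $\prec$ bounds below are uniform in $k$.

**Lemma 4.1.** *For any initial guesses, one for each $n$, whose trajectories satisfy (3.7),*
$$\sum_{j\le i}S_j(\varphi)=\Xi_i-s\sum_{j\le i}\frac{u_{j-1}}j+O_\prec(\|\varphi\|),\tag{4.1}$$
$$u_i=\Xi_i+(1-s)\sum_{j\le i}\frac{u_{j-1}}j+O_\prec(\|\varphi\|).\tag{4.2}$$

*Proof.* Sum (3.3), using $L_j\varphi=-\lambda\varphi+(G_j-G_{j-1})\varphi$ and $\lambda\Delta_{j-1}(\varphi)=su_{j-1}/j$. By (3.4), the terms involving $G$ contribute
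$$\Delta_i(G_i\varphi)-\sum_{j\le i}w_jS_j(G_j\varphi).$$
This is $O_\prec(\|\varphi\|)$ by (3.2), (3.7) and Lemma 3.1, which proves (4.1). The exact identity $u_j-u_{j-1}=S_j(\varphi)+u_{j-1}/j$ then gives (4.2). □

The likelihood equation has a simple exact form. Let $b_i=\rho_i/(1-w_i+w_i\rho_i)$, which lies in $[1/R_i,R_i]$. Define signed measures by $\psi_0=0$ and
$$\psi_i=\psi_{i-1}+a_iS_i,\qquad a_i=\frac{1+w_i\psi_{i-1}(b_i)}{f_{i-1}(b_i)}.\tag{4.3}$$

**Lemma 4.2.** *If $f_0$ maximizes $\widetilde L_n$, then $\psi_n=0$.*

*Proof.* Perturb $f_0$ to $(1+th_0)f_0$, where $h_0\in C(\Theta)$ and $f_0(h_0)=0$. Differentiating (1.1) shows that $f_i$ becomes $\{1+th_i+O(t^2)\}f_i$, where $f_i(h_i)=0$ and
$$h_i=J_ih_{i-1},\qquad J_ih=h-w_ib_iS_i(h).$$
The derivative of $\widetilde L_n$ at $t=0$ is $\sum_{i\le n}S_i(h_{i-1})$.

Since $w_i(\rho_i-1)b_i=\rho_i-b_i$, we have $1-w_iS_i(b_i)=f_{i-1}(b_i)>0$. This has two consequences. First, the rank-one perturbation $J_i$ is invertible on $C(\Theta)$. Second, (4.3) gives $a_i=1+w_i\psi_i(b_i)$, so that $\psi_i\circ J_i=\psi_{i-1}+S_i$.

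The derivative therefore telescopes to $\psi_n(J_n\cdots J_1h_0)$, which must vanish. Each $J_i$ fixes the constants and $\psi_n$ annihilates them, so $\psi_n=0$. □

Fix $\bar\lambda$ and $\gamma$ with $\max(\lambda_1,1/2)<\bar\lambda<\gamma<1$, taking $\lambda_1=0$ if $A=0$.

**Lemma 4.3.** *Under (3.7), $\psi_i\prec i^\gamma$ and*
$$\psi_i=\sum_{j\le i}S_j+\sum_{j\le i}w_j\,\psi_{j-1}\circ A+O_\prec(i^{\gamma-1/2}),\qquad1\le i\le n.\tag{4.4}$$

*Proof.* We begin with a crude bound. From (4.3),
$$|a_i|\le R_i(1+w_iR_i\|\psi_{i-1}\|_{TV}),\qquad\|\psi_i\|_{TV}\le(1+2w_iR_i^2)\|\psi_{i-1}\|_{TV}+2R_i.$$
Part 1 of Lemma 3.1 then gives a constant $K'$ such that
$$|a_i|\le Ci^{K'}\quad\text{for all }i\text{ and all }f_0.\tag{4.5}$$

Let $\Lambda=\max(1,|a_1|,\ldots,|a_n|)$, so that $\|\psi_j\|_{TV}\le2j\Lambda$. We have
$$|b_j-\rho_j|\le w_jR_j^2,\qquad|1/f_{j-1}(b_j)-1|\le w_jR_j^3,\qquad\rho_j=r_j/(1+t_j),$$
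and $t_j\prec j^{-1/2}$. Hence
$$a_j-1=w_j\psi_{j-1}(r_j)+O_\prec\big(\Lambda/j+j^{-3/2}\|\psi_{j-1}\|_*\big).\tag{4.6}$$
By (3.2), it follows that $\psi_j-\psi_{j-1}=S_j+w_j\psi_{j-1}\circ B_j$, up to an error of the same order as in (4.6). Summation by parts gives
$$\sum_{j\le i}w_j\psi_{j-1}\circ(B_j-A)=w_i\psi_i\circ U_i-\sum_{j\le i}w_ja_jS_j\circ U_j+\sum_{j\le i}(w_{j-1}-w_j)\psi_{j-1}\circ U_{j-1}.$$
In the middle sum write $a_jS_j=S_j^*+(S_j-S_j^*)+(a_j-1)S_j$, and apply Lemma 3.1 and (3.2). The remainder $\mathcal E_i$ in (4.4) then satisfies
$$\mathcal E_i\prec\Lambda+i^{-1/2}\|\psi_i\|_*+\sum_{j\le i}\big(j^{-3/2}\|\psi_{j-1}\|_*+j^{-1/2}|a_j-1|\big).\tag{4.7}$$

We use (4.7) twice. First, the trivial bounds $\|\psi_j\|_*\le Cj\Lambda$ and $|a_j-1|\le2\Lambda$ give $\mathcal E_i\prec\Lambda i^{1/2}$. Also $\sum_{j\le i}S_j\prec i^{1/2}$, by (3.2) and Lemma 3.1. The spectral radius of $A$ on $\mathcal H$ is $\lambda_1$, so there is an equivalent norm $|\cdot|$ on $\mathcal H^*$ with $|\psi\circ A|\le\bar\lambda|\psi|$. Let $\Psi=\max_{1\le i\le n}i^{-\gamma}|\psi_i|$. Since $\sum_{j\le i}w_jj^\gamma\le i^\gamma/\gamma$, we obtain
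$$\Psi\le(\bar\lambda/\gamma)\Psi+O_\prec(\Lambda).$$
Thus $\psi_i\prec\Lambda i^\gamma$, and (4.6) gives $a_j-1\prec\Lambda j^{\gamma-1}$.

For any $\varepsilon>0$ and all large $n$, we therefore have $|a_j|\le1+\Lambda/2$ for $n^\varepsilon\le j\le n$. Together with (4.5), this gives $\Lambda\le\max(2,Cn^{K'\varepsilon})$, so $\Lambda\prec1$. Inserting $\psi_j\prec j^\gamma$ and $a_j-1\prec j^{\gamma-1}$ into (4.7) proves (4.4). □

We can now prove the main result.

**Theorem 4.4.** *Assume A1–A4 and put $\kappa_k=\min(c\lambda_k,1-c\lambda_k)$. There is an $\eta>0$ such that almost surely, uniformly over $k$ with $c\lambda_k\ne1/2$,*
$$(\hat f_n-f^*)(\varphi_k)=\frac{1-\kappa_k}{n\lambda_k}\sum_{j=1}^n\Big(\frac nj\Big)^{\kappa_k}\xi_k(X_j)+O\big(\lambda_k^{-3/2}n^{-1/2-\eta}\big).\tag{4.8}$$
*For any finite set of such $k$, the variables $\sqrt n\,(\hat f_n-f^*)(\varphi_k)$ converge jointly in distribution to independent centered normal variables with variances*
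$$\frac1{\lambda_k}\cdot\frac{(1-\kappa_k)^2}{1-2\kappa_k}.\tag{4.9}$$

*Proof.* Theorem 3.5 supplies (3.7). Put $y_i=\psi_i(\varphi)$. Apply (4.4) to $\varphi$ and use (4.1). Replacing $\lambda w_j=s/(j+1)$ by $s/j$ costs $O_\prec(\|\varphi\|)$, since $\sum_jj^{\gamma-2}<\infty$. We obtain
$$y_i=\Xi_i+s\sum_{j\le i}\frac{y_{j-1}-u_{j-1}}j+O_\prec(i^{\gamma-1/2}\|\varphi\|),\qquad y_n=0,\tag{4.10}$$
where the terminal condition is Lemma 4.2.

Write $\kappa=\kappa_k$ and define
$$z_i=\begin{cases}u_i,&s>1/2,\\[2pt] \{su_i+(1-2s)y_i\}/(1-s),&s<1/2.\end{cases}$$
In the first case use (4.2), and in the second combine (4.2) with (4.10). Both cases give
$$z_i=\Xi_i+\kappa\sum_{j\le i}\frac{z_{j-1}}j+\epsilon_i,\qquad\epsilon_i\prec(i+1)^{\gamma-1/2}\|\varphi\|,\qquad 0\le i\le n.$$
Since $y_n=0$, both cases also give
$$(\hat f_n-f^*)(\varphi)=w_nu_n=\frac{1-\kappa}{\lambda(n+1)}\,z_n.\tag{4.11}$$

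Let $\pi_{j,n}=\prod_{j<l\le n}(1+\kappa/l)$, which equals $(n/j)^\kappa\{1+O(1/j)\}$ for $j\ge1$. Solving the linear recursion gives
$$z_n-\epsilon_n=\pi_{i,n}(z_i-\epsilon_i)+\sum_{i<j\le n}\pi_{j,n}\{\xi_k(X_j)+\kappa\epsilon_{j-1}/j\}.\tag{4.12}$$
Take $i=0$, where $z_0=\epsilon_0$, and use $|\xi_k|\le C\|\varphi\|$. Then
$$z_n=\sum_{j\le n}(n/j)^\kappa\xi_k(X_j)+O_\prec\big(n^{\max(\kappa,\gamma-1/2)}\|\varphi\|\big).$$
The eigenvalues can accumulate only at zero, so the supremum $\bar\kappa$ of the $\kappa_k$ under consideration is less than $1/2$. Now (4.11) and $\|\varphi_k\|\le C\lambda_k^{-1/2}$ give (4.8) for any $0<\eta<\min(1/2-\bar\kappa,\,1-\gamma)$.

The $\xi_k(X)$ are bounded, centered and uncorrelated, with variances $\lambda_k$. Moreover $n^{-1}\sum_j(n/j)^{2\kappa}\to1/(1-2\kappa)$ and $n^{\kappa-1/2}\to0$. The Lindeberg theorem completes the proof. □

The uniformity in $k$ allows us to treat functionals involving infinitely many eigenfunctions. For $g\in L_2(m)$, consider the following smoothness condition.

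**A5.** For some $\tau>0$, the $L_2(m)$ distance from $g-\mathsf Eg$ to the span of $\{\xi_k:\lambda_k\ge t\}$ is $O(t^\tau)$ as $t\downarrow0$.

Under A5 we can write $g-\mathsf Eg=\sum_kg_k\xi_k/\sqrt{\lambda_k}$, with $\sum_kg_k^2=\mathsf{Var}\,g(X)$.

**Corollary 4.5.** *Assume A1–A5, $m=m^*$, and $c\lambda_k\ne1/2$ for all $k$. Then*
$$\sqrt n\int g\,(m_{\hat f_n}-m)\,d\nu\ \to\ N\Big(0,\ \sum_kg_k^2\,\frac{(1-\kappa_k)^2}{1-2\kappa_k}\Big)\quad\text{in distribution.}\tag{4.13}$$

*Proof.* Truncate the expansion of $g$ to $\lambda_k\ge t=n^{-\eta/2}$. The omitted part contributes $O(t^\tau)\delta(\hat f_n)=o(n^{-1/2})$ to the integral, by Theorem 3.5. The retained part contributes
$$\sum_{\lambda_k\ge t}g_k\sqrt{\lambda_k}\,(\hat f_n-f^*)(\varphi_k).$$
Since $\sum_{\lambda_k\ge t}\lambda_k^{-2}\le t^{-3}\operatorname{tr}A$, the remainders in (4.8) add up to $O(t^{-3/2}n^{-1/2-\eta})=o(n^{-1/2})$.

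The leading terms in (4.8), multiplied by $\sqrt{n\lambda_k}$, are uncorrelated and have variances at most $1/(1-2\bar\kappa)$. Approximating by a fixed finite number of them gives (4.13). □

Finally, we check that the rate in Theorem 3.5 is due to the tuning.

**Proposition 4.6.** *Assume A1–A4 and $0<c\lambda_k<1/2$ for some $k$. For a nonrandom $f_0$, the event that $\delta(f_n)=O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$ has probability zero.*

*Proof.* On this event (3.7) holds. So (4.2) holds with a remainder $\epsilon_i=O(i^\varepsilon)$, and $u_n=O(n^{1/2+\varepsilon})$. Apply (4.12) with $z=u$ and with $1-s>1/2$ in place of $\kappa$. Divide by $\pi_{i,n}$ and let $n\to\infty$. This gives
$$i^{-1/2}u_i+T_i\to0,\qquad T_i=i^{-1/2}\sum_{j>i}\xi_k(X_j)/\pi_{i,j}.$$
But $T_i$ is independent of $u_i$ and converges in distribution to $N(0,\lambda_k/(1-2s))$. Hence $\limsup_i\mathsf P(|i^{-1/2}u_i+T_i|\le t)\le Ct$ for every $t>0$. By Fatou's lemma, the event has probability zero. □

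*Remark 4.7.* When $m=m^*$, (4.9) gives the efficiency $1-\kappa_k^2/(1-\kappa_k)^2$. This is symmetric under $c\lambda_k\mapsto1-c\lambda_k$ and tends to one as $\lambda_k\to0$. If $c\le1/2$, the exceptional value $c\lambda_k=1/2$ cannot occur. If $c\le1/4$, the efficiency exceeds $8/9$ along every $\varphi_k$, whatever $f^*$ may be.

*Remark 4.8.* The pair (4.2), (4.10) has two growth exponents, $1-s$ and $s$, and only the smaller is compatible with fluctuations of order $\sqrt n$. For $s>1/2$, the error already has the smaller exponent. For $s<1/2$, a combination of the error and the gradient has it. The likelihood equation $y_n=0$ makes this combination proportional to the error at the final step.

## 5 Applications

### 5.1 Normal location mixtures

Let $\Theta\subset\mathbb R^d$ be compact with nonempty interior, and let $p(\cdot|\theta)$ be the $N(\theta,I)$ density. Any known nonsingular covariance reduces to this case by a linear change of variables. We use multi-index notation. The Hermite polynomials $\mathrm{He}_\alpha$ are defined by $e^{\theta\cdot x-|\theta|^2/2}=\sum_\alpha\mathrm{He}_\alpha(x)\theta^\alpha/\alpha!$, and they satisfy $\int\mathrm{He}_\alpha\,m_f\,dx=f(\theta^\alpha)$.

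**Theorem 5.1.** *Assume A1 and $m=m_{f^*}$, with any $f^*\in\mathbb F$. Then A2–A4 hold, so Theorems 3.5 and 4.4 apply.*

*Suppose also that $f^*$ dominates a positive multiple of Lebesgue measure on some cube, and that no $c\lambda_k$ equals $1/2$. Then every moment satisfies a central limit theorem: $\sqrt n\,(\hat f_n-f^*)(\theta^\alpha)$ has the limit (4.13) with $g=\mathrm{He}_\alpha$.*

*Proof.* Conditions A2 and A3 are immediate, since $R(x)\le Ce^{C|x|}$. For A4, let $\mathcal H$ consist of the power series $h=\sum_\alpha h_\alpha\theta^\alpha$ with
$$\|h\|^2=\sum_\alpha\omega_\alpha^2h_\alpha^2<\infty,\qquad\omega_\alpha=\frac{\sqrt{\alpha!}}{\{\log(|\alpha|+3)\}^{|\alpha|}}.$$
Cauchy–Schwarz gives $\|h\|_\infty\le C\|h\|$. Cauchy's estimate with radii $\sqrt{\alpha_l}$ gives
$$|\mathrm{He}_\alpha(x)|\le\sqrt{\alpha!}\,\exp\Big(\sum_l|x_l|\sqrt{\alpha_l}+|\alpha|/2\Big).$$
The Taylor coefficients of $r_x$ satisfy $|r_{x,\alpha}|\le Ce^{C|x|}|\mathrm{He}_\alpha(x)|/\alpha!$. Since $X$ is sub-Gaussian, for every $q<\infty$,
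$$\|\mathrm{He}_\alpha(X)\|_{L_q}\le C_q^{|\alpha|+1}\sqrt{\alpha!},\qquad\|r_{X,\alpha}\|_{L_q}\le C_q^{|\alpha|+1}/\sqrt{\alpha!}.\tag{5.1}$$
These bounds show that every $r_x$ lies in $\mathcal H$ and, by Minkowski's inequality, that $\|r_X\|$ has all moments.

Let $\Delta=f-f^*$. We compare moments through Hermite polynomials, as in [15]:
$$|\Delta(\theta^\alpha)|=|\mathsf E\{\mathrm{He}_\alpha(X)\Delta(r_X)\}|\le C^{|\alpha|+1}\sqrt{\alpha!}\;\delta(f).$$
Interpolating with the trivial bound $|\Delta(\theta^\alpha)|\le C^{|\alpha|+1}$ gives
$$|\Delta(\theta^\alpha)|\le C^{|\alpha|+1}(\alpha!)^{(1-\varepsilon)/2}\delta(f)^{1-\varepsilon}.$$
Now $(\alpha+\alpha'+\alpha'')!\le3^{|\alpha+\alpha'+\alpha''|}\alpha!\,\alpha'!\,\alpha''!$, so
$$|\Delta(h_1h_2h_3)|\le C\delta(f)^{1-\varepsilon}\prod_{l=1}^3\sum_\alpha|h_{l,\alpha}|\,C^{|\alpha|}(\alpha!)^{(1-\varepsilon)/2}.$$
Each sum is at most $C_\varepsilon\|h_l\|$, because $\sum_\alpha C^{2|\alpha|}(\alpha!)^{1-\varepsilon}\omega_\alpha^{-2}<\infty$. This proves A4.

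It remains to verify A5 for a polynomial $g$. Define $T(h)=f^*\{g(\theta+\nabla)h\}$, where the operators $\theta_l+\partial_l$ commute. Since $(\theta_l+\partial_l)r_x=x_lr_x$, we have $T(r_x)=g(x)$. Also $|T(\theta^\alpha)|\le C^{|\alpha|+1}$.

Expanding in Legendre polynomials on the cube shows that the coefficients of a polynomial $q$ of degree at most $N$ have absolute sum at most $C^{N+1}f^*(q^2)^{1/2}$. So there is a polynomial $h_N$, with $f^*(h_N^2)^{1/2}\le C^{N+1}$, such that $f^*(h_Nq)=T(q)$ for all such $q$. Consequently
$$g(x)-f^*(r_xh_N)=\sum_{|\alpha|>N}r_{x,\alpha}\{T(\theta^\alpha)-f^*(h_N\theta^\alpha)\},$$
and by (5.1) this has $L_2(m)$ norm $O(e^{-N})$.

After centering, $g-\mathsf Eg$ is therefore within $O(e^{-N})$ of $S_X^*(h_N)=\sum_kf^*(h_N\varphi_k)\xi_k$. The terms with $\lambda_k<t$ have combined norm at most $t^{1/2}C^{N+1}$. Taking $N$ to be a small multiple of $\log(1/t)$ proves A5, and Corollary 4.5 applies. □

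Since $\mathrm{He}_\alpha-\mathsf E\,\mathrm{He}_\alpha$ lies in the closed span of the scores, the information bound for the moment is $\sum_kg_k^2$. By Remark 4.7, for $c\le1/4$ each moment is estimated with efficiency above $8/9$.

### 5.2 Finite mixtures and the two-groups model

Let $\Theta$ be finite, assume A1–A3, and suppose that the functions $p(\cdot|\theta)$ are linearly independent modulo $m$-null sets. Then $\delta(f)$ is equivalent to the Euclidean distance from $f^*$, so A4 holds with $\mathcal H=\mathbb R^\Theta$. If $f^*$ has full support, the $\varphi_k$ span all contrasts. Theorem 4.4 then gives the entire limit law of $\sqrt n(\hat f_n-f^*)$, provided no $c\lambda_k$ equals $1/2$. This includes misspecified models. With tuning, the requirement in [7] that the eigenvalues exceed $1/2$ is no longer needed.

*Example 5.2.* Let $m=\pi p_0+(1-\pi)p_1$, with known distinct components satisfying A3 and $0<\pi<1$. Take $c=1$. The initial guess is just the initial null proportion, the quantity tuned in [8]. There is one eigenvalue,
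$$\lambda=\pi(1-\pi)I,\qquad I=\int\frac{(p_0-p_1)^2}{m}\,d\nu.$$
If $\lambda<1/2$, no fixed initial value gives a nearly root-$n$ almost sure rate, by Proposition 4.6. The tuned estimate satisfies
$$\sqrt n(\hat\pi_n-\pi)\to N\Big(0,\ \frac{(1-\lambda)^2}{(1-2\lambda)I}\Big).$$
For $p_0=N(0,1)$ and $p_1=N(\mu,1)$, we have $\lambda\le(1-\pi)(e^{\mu^2}-1)$. So a scarce non-null group makes $\lambda$ small. This is consistent with the lasting effect of the initial value reported in [8], and it is also the situation in which tuning is most efficient. With $\pi=0.9$ and $\mu=1$, the efficiency exceeds $95\%$.

## 6 Discussion

The slow convergence of Newton's recursion with weights of order $1/i$ can be undone entirely through its initial value. Proposition 3.4 produces initial guesses from which the recursion converges at nearly the root-$n$ rate, even in total variation. Those guesses depend on $f^*$ and on future data. Maximizing the pseudo-likelihood recovers the same rate for the mixture density from the observed sample, and the remaining loss of efficiency along the eigenfunctions is given by (4.9).

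Several questions remain. At $c\lambda_k=1/2$ the two exponents in Remark 4.8 coincide, and we have only the rate in Theorem 3.5. We have not treated unknown non-mixing parameters, averaging over permutations, or tuning only part of the initial guess, all of which appear in the full procedure of [8]. Condition A4 has been verified only for the models of Section 5.

Finally, the tuned estimate is no longer a one-pass method. The recursion (4.3) computes the gradient with respect to the whole initial guess in one pass, in the spirit of the finite-dimensional gradient recursion in [11]. We make no claim about the cost of finding a global maximizer.
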